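\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{The Worst-Case Message Dimension of Tame Distributed Mechanisms on Every Network, up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a distributed mechanism, the allocation and tax of an agent depend only on the messages of her neighborhood in a message-exchange graph. The mechanism of Heydaribeni and Anastasopoulos for allocating rates on $L$ links to $N$ agents uses order $NL$ real numbers in total. We ask how many are needed.

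We answer this question, up to an absolute constant factor, for every connected graph and worst-case routing. The answer concerns full implementation in pure Nash equilibria by tame (o-minimal) mechanisms, a class that contains every semialgebraic mechanism, continuous or not. It is the minimum, over rooted spanning trees, of $\sum_i\min\{|T_i|,L\}$, where $T_i$ is the subtree of agent $i$. For $2\le L\le N$ this is of order $NL$ on paths, $N\sqrt L$ on square grids and $N\log L$ on bounded-degree expanders.

The upper bound comes from a mechanism that is individually rational and exactly budget balanced at equilibrium. It extends to multirate multicast when $L$ also counts shared streams. The lower bound goes beyond cut-set arguments, which give only order $N$ on expanders. We also show that on every bounded-degree graph, for $2\le L\le N$ and worst-case routing, some agent in a tame mechanism must announce $\Omega(\sqrt{L/\log L})$ numbers, while $O(\sqrt L)$ suffice for unicast on a square grid.
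\end{abstract}

\section{Introduction}

Sharing the links of a network among users with private valuations is a basic problem of network utility maximization. When users are strategic, the designer specifies messages, allocations and taxes so that the Nash equilibria (NE) of the induced game are efficient. The classical measure of the communication this requires is the dimension of the message space \cite{MR,RR}. If a central authority hears everybody, one number per user can sustain efficient equilibria, however many links there are \cite{YH,JT}.

Distributed mechanism design \cite{SA,HA} removes the central authority. Agents occupy the vertices of a message-exchange graph $G$, and the outcome of each agent must be computable from the messages in her neighborhood. Heydaribeni and Anastasopoulos \cite{HA} gave such mechanisms for unicast and multirate multicast rate allocation. Their total dimension is linear in the number $N$ of agents. However, every agent relays a summary for each of the $L$ links, so the unicast mechanism has dimension $\Theta(NL)$ whatever the graph.

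This leaves open what locality really costs. The factor $L$ could be an artifact of the construction, or it could be unavoidable. On a graph with cycles, a mechanism could also spread information over many paths and combine it nonlinearly, and it is not clear how much this can save.

We show that the cost is governed by the quantity
\begin{equation}\label{eq:W}
W_L(G)=\min_T\sum_{i=1}^N\min\{|T_i|,L\}.
\end{equation}
Here $T$ ranges over the rooted spanning trees of $G$, and $T_i$ consists of $i$ and her descendants. In \eqref{eq:W}, each agent reports either the individual rates in her subtree or the $L$ loads they create, whichever list is shorter.

Our contributions are the following.
(a) On every connected graph, every unicast instance with $L$ links is fully implemented in pure NE by a distributed mechanism of total dimension at most $11W_L(G)$. It is individually rational and exactly budget balanced at equilibrium. The same holds for multicast if shared streams are added to $L$.
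(b) On every connected graph, some unicast instance requires dimension $\Omega(W_L(G))$, with an absolute constant. When $L$ and $N/L$ exceed an absolute constant, a dense random routing with suitable capacities is such an instance with high probability. The only regularity assumption is that the mechanism be tame, in the sense of Section~\ref{sec:model}. Hence cycles and nonlinear coding save only a constant factor over the best spanning tree in the worst case.
(c) For $2\le L\le N$, the longest individual message of a tame mechanism has worst-case dimension $\Omega(\sqrt{L/\log L})$ on every bounded-degree graph. For unicast on the square grid the optimal order is $\sqrt L$.

\subsection{Relevant Literature}

Lower bounds on message dimension go back to Mount and Reiter \cite{MR}. The additional cost of Nash incentives is studied in \cite{RR,Se}. These works place no locality constraint on the outcome functions. Distributed mechanisms are constructed in \cite{SA}, with dimension of order $N^2$ and learning guarantees, in \cite{HA}, and in \cite{WA} for energy communities. Our mechanism takes two devices from \cite{HA}: summaries passed along a tree, and proxies quoted by a neighbor. The main work of the present paper is the converse.

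An equilibrium of a distributed mechanism is a locally checkable certificate of efficiency, akin to a proof labeling scheme \cite{KKP}. Linear certificates of this kind are realizations of codes on graphs \cite{Fo}. Minimal realizations are understood on trees, and cut bounds are available on general graphs \cite{Ka}. Lemma~\ref{lem:cut} below is a bound of that type. For the bit complexity of specific functions on arbitrary networks, Chattopadhyay, Radhakrishnan and Rudra \cite{CRR} and Chattopadhyay and Rudra \cite{CR} combine cuts with metric embeddings. Their bounds involve Steiner tree and median costs, and those of median type lose logarithmic factors. Cuts necessarily lose such a factor in our problem (Section~\ref{sec:example}), and we remove it by a counting argument.

The quantity \eqref{eq:W} is a single-sink rent-or-buy cost \cite{GKPR}. Our proof adapts several known ideas. Hessians were used for communication bounds by Abelson \cite{Ab}, and perturbing an equation to remove multiplicities follows B\"urgisser \cite{Bu}. Counting zero-one points through the degree of a variety follows Heintz and Schnorr \cite{HS}. We also use Gromov's good balls, as presented by Guth \cite{Gu}, the uncrossing step of Svitkina and Tardos \cite{ST}, the greedy centers of Mettu and Plaxton \cite{MP}, and ball growing as in \cite{CR}.

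Section~\ref{sec:model} gives the model, Section~\ref{sec:mech} the mechanism, and Section~\ref{sec:example} an example. Section~\ref{sec:main} states and proves the main theorems. Section~\ref{sec:peak} treats the longest message, and Section~\ref{sec:end} concludes. The lemmas are proved in the Appendix.

\section{Model}\label{sec:model}

The agents are $\cN=\{1,\dots,N\}$, with $N\ge2$. Agent $i$ receives a rate $x_i\ge0$, pays a tax $t_i$, and has utility $v_i(x_i)-t_i$. Her private valuation $v_i:\R_+\to\R$ is increasing, strictly concave and twice continuously differentiable. There are $L$ links with capacities $c^l>0$. A \emph{routing} is a matrix $A\in\{0,1\}^{L\times N}$, with $A_{li}=1$ when agent $i$ uses link $l$, in which every agent uses a link and every link has at least two users. We write $A_F$ for the columns indexed by $F\subseteq\cN$. The \emph{efficient} allocation is the unique maximizer of $\sum_iv_i(x_i)$ over a polytope $\cX$ that depends on the protocol.

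\subsection{Unicast and Multicast Transmission}

Under the unicast transmission protocol (UTP), $\cX=\{x\ge0:Ax\le c\}$.

Under the multirate multicast transmission protocol (MMTP), the agents are partitioned into groups, and $\cG_k^l$ is the set of users of link $l$ in group $k$. With an empty maximum read as zero,
\[
\cX=\Big\{x\ge0:\ \sum_k\max_{i\in\cG_k^l}x_i\le c^l\ \text{ for all }l\Big\}.
\]
A pair $(l,k)$ with $|\cG_k^l|\ge2$ is a \emph{shared stream}. The \emph{width} $\Lambda$ of an instance is its number of links plus its number of shared streams. UTP is the case of singleton groups, and then $\Lambda=L$.

\subsection{Message-Exchange Network and Tame Mechanisms}

The message-exchange network is a connected undirected graph $G$ on $\cN$, unrelated to the routing. Let $B(i,s)$ be the set of agents within distance $s$ of $i$, and let $B(S,s)=\bigcup_{i\in S}B(i,s)$.

A \emph{distributed mechanism} consists of message sets $\cM_i\subseteq\R^{D_i}$, allocation functions $\hat x_i\ge0$ and tax functions $\hat t_i$. Both $\hat x_i$ and $\hat t_i$ depend only on the messages of $B(i,1)$. The mechanism may be tailored to $G$ and to the instance, but not to the valuations. Its \emph{total dimension} is $D=\sum_iD_i$. It \emph{fully implements} the instance if, for every profile of valuations, a pure NE exists and every pure NE yields the efficient allocation.

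Some restriction is needed for $D$ to be meaningful, since a bijection $\R^k\to\R$ packs any message into one number. We call a mechanism \emph{tame} if its message sets and outcome functions are definable in one o-minimal expansion of the real field \cite{vdD,DM}. This allows any finite formula built from real constants, arithmetic, $\exp$, $\log$, maxima, minima and case distinctions. In particular it covers the mechanisms of \cite{SA,HA}. We do not assume continuity, concavity of payoffs, or uniqueness or regularity of equilibria.

For each instance, consider the least total dimension of a tame distributed mechanism that fully implements it. Let $D^*(G,L)$ be the maximum of this number over instances of width at most $L$.

\section{Distributed Mechanism}\label{sec:mech}

We first describe $\cX$ by local constraints, and then turn any such description into a game.

\subsection{Local Descriptions}

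A \emph{local description} assigns to agent $i$ a vector $z_i=(y_i,n_i)\in\R_+\times\R^{a_i}$, a linear map
\[
u_i=\sum_{j\in B(i,1)}H_{ij}z_j\in\R^{e_i},
\]
and a polyhedron $Q_i\subseteq\R^{e_i}$. We require that $y\ge0$ lies in $\cX$ exactly when some choice of the \emph{summaries} $n_i$ gives $u_i\in Q_i$ for all $i$.

A rooted spanning tree $T$ gives a description with $a_i=\min\{|T_i|,\Lambda\}$, as follows.
\begin{itemize}
\item If $|T_i|\le\Lambda$, then $n_i$ must equal the concatenation of $y_i$ and the summaries of her children. It therefore lists the rates in $T_i$.
\item If $|T_i|>\Lambda$, then $n_i$ has one nonnegative entry for each link and each shared stream. The entry of link $l$ is an upper bound on the total rate of those members of $T_i$ who are the only user of $l$ in their group. The entry of stream $(l,k)$ is an upper bound on the rates in $T_i\cap\cG_k^l$. To enforce this, a link entry must be at least the sum of the relevant quantities among $y_i$ and the children's summaries, and a stream entry must be at least each of them.
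\item The root also imposes the capacity constraints on her summary.
\end{itemize}
All these constraints are polyhedral. Feasible rates satisfy them with the exact sums and maxima. Conversely, induction from the leaves shows that they imply $y\in\cX$. Let $u_i$ list $y_i$, $n_i$ and the children's summaries. For a tree attaining $W_\Lambda(G)$,
\begin{equation}\label{eq:size}
\sum_ia_i=W_\Lambda(G),\qquad \sum_ie_i\le N+2W_\Lambda(G).
\end{equation}

\subsection{Message Components}

Fix any local description. As in \cite{HA}, choose a neighbor $\phi(i)$ for each agent and put $\cI_i=\{j:\phi(j)=i\}$. Agent $i$ announces
\[
m_i=\big(y_i,\ n_i,\ \lambda_i,\ b_i,\ (q_{i,j})_{j\in\cI_i}\big).
\]
Here $y_i\ge0$ is her demand, $n_i$ is her summary, $\lambda_i\in\R^{e_i}$ is a multiplier for her constraint, and $b_i\in\R$ is a report of her payment. The unrestricted real vector $q_{i,j}$ is a proxy for $(y_j,n_j,\lambda_j)$. Thus
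\begin{equation}\label{eq:dim}
D_i=2+a_i+e_i+\sum_{j\in\cI_i}(1+a_j+e_j).
\end{equation}

\subsection{Allocation and Tax Functions}

The prices of the demand and of the summary of agent $i$ are
\[
(p_i,g_i)=\sum_{j\in B(i,1)}H_{ji}^{\top}\lambda_j\in\R\times\R^{a_i}.
\]
A tilde on a quantity with index $i$ means that $(y_i,n_i,\lambda_i)$ has been replaced by its proxy $q_{\phi(i),i}=(\tilde y_i,\tilde n_i,\tilde\lambda_i)$. Such a quantity depends on the neighbors of $i$ and not on $m_i$. Let $\Pi_i$ be the Euclidean projection onto $Q_i$. The allocation is $\hat x_i=y_i$, and the tax is
\begin{align}
\hat t_i={}&\tilde p_iy_i-\sum_{j\in\cI_i}b_j+(b_i-\tilde p_i\tilde y_i)^2+\sum_{j\in\cI_i}\|q_{i,j}-(y_j,n_j,\lambda_j)\|^2\nonumber\\
&+\|n_i-\tilde n_i+\tilde g_i\|^2+\|\lambda_i-\tilde\lambda_i-\tilde u_i+\Pi_i(\tilde\lambda_i+\tilde u_i)\|^2.\label{eq:tax}
\end{align}
The first line charges for the rate, passes each payment to a neighbor, and keeps the proxies accurate. The second line enforces the remaining optimality conditions.

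\section{A Concrete Example}\label{sec:example}

Let $G$ be the complete binary tree with $N=2^H-1$ agents, and take any UTP instance with $L=2^h-1\le N$ links. Agents on the lowest $h$ levels list the rates below them. The others report $L$ loads. With the natural root,
\[
\sum_ia_i=\sum_{g=1}^H2^{H-g}\min\{2^g-1,L\}=(N+1)\log_2(L+1)-L.
\]
For $L=1023$, \eqref{eq:size} and \eqref{eq:dim} give fewer than $65$ numbers per agent on average. The summaries of \cite{HA} alone take $2L(N-1)$ numbers, which is more than $2000$ per agent.

Now let $G$ be a bounded-degree expander, so that every set $F$ of at most $N/2$ agents has at least $\alpha|F|$ outside neighbors, for a fixed $\alpha>0$. The best spanning tree still costs order $N\log L$. Yet if each agent announces just $\lceil1/\alpha\rceil$ numbers, the boundary of every such $F$ has room for one number per member of $F$. No cut therefore rules out a mechanism of dimension $O(N)$. Theorem~\ref{thm:lower} rules it out.

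\section{Mechanism Properties and Optimality}\label{sec:main}

\begin{theorem}[Implementation]\label{thm:upper}
Let $G$ be connected, and consider a UTP or MMTP instance of width $\Lambda$. The mechanism of Section~\ref{sec:mech}, built on a tree attaining $W_\Lambda(G)$, is distributed, continuous and semialgebraic, and it fully implements the instance. At every pure NE the taxes sum to zero and each agent $i$ obtains at least $v_i(0)$. The total dimension is at most $5N+6W_\Lambda(G)$.
\end{theorem}

The \emph{test instance} of a routing $A$ is the UTP instance with $c=A\mathbf 1$, so that each link has one unit of capacity per user. In the \emph{random routing}, everybody uses link $1$ and all other entries of $A$ are independent fair bits.

\begin{theorem}[Converse]\label{thm:lower}
There are absolute constants $\gamma>0$ and $L_0$ such that the following hold for every connected graph $G$.
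\begin{enumerate}
\item[(a)] Let $L_0\le L\le N/L_0$. With probability at least $1-2^{-L/4}$, every link of the random routing has at least two users, and every tame distributed mechanism that fully implements its test instance has $D\ge\gamma W_L(G)$.
\item[(b)] For every $L\ge1$ there is a UTP instance with at most $L$ links for which every tame, fully implementing distributed mechanism has $D\ge\gamma W_L(G)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
For every connected $G$ and every $L\ge1$,
\[
\gamma W_L(G)\le D^*(G,L)\le11W_L(G).
\]
For $2\le L\le N$ this gives the following orders.
\begin{center}
\begin{tabular}{ll}
\hline
Message-exchange network & $D^*(G,L)$\\
\hline
Path or cycle & $\Theta(NL)$\\
Cubic grid of fixed dimension $k$ & $\Theta(NL^{1/k})$\\
Complete binary tree or bounded-degree expander & $\Theta(N\log L)$\\
Bounded diameter & $\Theta(N)$\\
\hline
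\end{tabular}
\end{center}
\end{corollary}

The proofs rest on a series of lemmas. The first two concern the upper bound and the size of $W_L$.

\begin{lemma}[Equilibria]\label{lem:impl}
For any local description, the mechanism \eqref{eq:tax} fully implements the instance. At every pure NE, $\sum_i\hat t_i=0$ and $v_i(\hat x_i)-\hat t_i\ge v_i(0)$ for all $i$.
\end{lemma}

The definition \eqref{eq:W} gives directly
\begin{equation}\label{eq:scale}
N\le W_L=W_{\min\{L,N\}}\le N\min\{L,N\},\qquad W_\ell\le W_L\le(L/\ell)W_\ell\quad(\ell\le L).
\end{equation}
For nonempty $C\subseteq\cN$, let $\tau(C)$ be the length of a minimum spanning tree of $C$ under the distances of $G$.

\begin{lemma}[Estimates of $W_L$]\label{lem:W}
(a) $W_L\le\sum_i\dist(i,C)+L(\tau(C)+1)$ for every nonempty $C$.
(b) Let $2\le L\le N$ and let $s\ge0$ be an integer. If all balls of radius $s$ have at least $L$ agents, then $W_L\le(6s+1)N$. If all have at most $L/2$ agents, then $W_L\ge(s+1)N/4$.
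\end{lemma}

The converse begins by replacing a mechanism with linear algebra. Let $d=(d_i)$ be positive integers, and write $d(F)=\sum_{i\in F}d_i$. Give agent $i$ a block of $d_i$ real variables, the first of which is called $\theta_i$. A subspace of $\R^{d(\cN)}$ is \emph{$d$-local} if it is the solution set of a homogeneous linear system in which each agent $i$ \emph{hosts} at most $d_i$ equations, involving only the variables of $B(i,2)$. We say that $d$ \emph{supports} $A$ if some sequence of $d$-local subspaces converges, in the Grassmannian, to a subspace that the projection onto $\theta$ maps isomorphically onto the row space of $A$.

\begin{lemma}[Linearization]\label{lem:lin}
If a tame distributed mechanism fully implements the test instance of a routing $A$, then $D_i\ge1$ for all $i$, and $d=(D_i+1)_{i\in\cN}$ supports $A$.
\end{lemma}

Best-response sets may meet tangentially, so merely differentiating the equilibrium conditions can lose information. This is the reason for the limit and for the radius $2$.

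For $F\subseteq\cN$, let $\partial F$ be the set of agents $j$ such that $B(j,2)$ meets both $F$ and its complement. For nonempty $S$ and integer $t\ge0$,
\begin{equation}\label{eq:shell}
j\in\partial B(S,t)\ \Longrightarrow\ t-1\le\dist(j,S)\le t+2.
\end{equation}
In particular, an agent lies in $\partial B(S,t)$ for at most four values of $t$.

\begin{lemma}[Cuts]\label{lem:cut}
If $d$ supports $A$ and $\rank A_{\cN\setminus F}=\rank A$, then $d(\partial F)\ge\rank A_F$.
\end{lemma}

The next two lemmas provide what cuts cannot. The first says that short equations describe few routings, even with arbitrary real coefficients and in the limit. Put $\beta(k)=1+\max_{0\le P\le k}2^P\binom LP$.

\begin{lemma}[Counting]\label{lem:count}
Let $K$ be a finite set, let $S',J_1,\dots,J_n$ be nonempty subsets of $K$, and let $f\ge0$. Call $Y\in\R^{L\times K}$ admissible if there are linear forms $h_1,\dots,h_n$, with $h_a$ involving only coordinates in $J_a$, whose common kernel has dimension at most $f$ and contains every row of $Y$. Then the closure of $\{Y_{S'}:Y\text{ admissible}\}$ contains at most
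\[
3^{Lf}\prod_{a=1}^n\beta(|J_a|)
\]
zero-one matrices. Moreover, $\beta(k)\le\min\{2^{4\sqrt{kL}},(4L)^k\}$ for $k\ge1$.
\end{lemma}

The equations of a local subspace need not be short. However, a region with a small boundary can be replaced by a few short equations, by eliminating its interior variables. The second lemma finds such regions wherever the message dimension is too small. From now on, $\eps=2^{-60}$.

\begin{lemma}[Decomposition]\label{lem:dec}
Let $r\ge128$ be a power of two. Let $S\ne\emptyset$ have at most $\eps L$ members in every ball of radius $r/4$. Put $Z=B(S,r/4)$ and suppose that $d(Z)\le\eps r|S|$. Then there are a set $S'\subseteq S$ with $|S'|\ge|S|/2$ and a partition $F_0,F_1,\dots,F_h,R$ of $\cN$, with empty parts allowed, that depend on $d$ only through $(d_j)_{j\in Z}$ and have the following properties. All the sets $\partial F_a$ and $B(R,2)$ lie in $Z$. With $\kappa(F)=d(\partial F)+|F\cap S'|$,
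\begin{gather}
\kappa(F_0)\le32\eps|S|,\label{eq:outer}\\
\sum_{a=1}^h\kappa(F_a)^{3/2}+\sum_{j\in R}d_j\sqrt{d(B(j,2))}\le2^{22}\sqrt{\eps L}\,|S|.\label{eq:inner}
\end{gather}
\end{lemma}

In the last two lemmas, $A$ is the random routing, $L\ge2/\eps$ and $N\ge4L/\eps$. Put $\ell=\lfloor\eps L\rfloor$. Let $r_i$ be the least integer with $|B(i,r_i)|\ge\ell$, and let $\rho=\sum_ir_i$. Informally, $\rho$ is the cost of carrying each rate separately until it meets $\ell$ others.

\begin{lemma}[Rent]\label{lem:rent}
With probability at least $1-3(1+\log_2L)2^{-L/2}$, every $d$ that supports $A$ satisfies $\rho\le2^{13}d(\cN)/\eps$.
\end{lemma}

\begin{lemma}[Buy]\label{lem:buy}
With probability at least $1-6\cdot2^{-L/2}$, every $d$ that supports $A$ satisfies $W_\ell(G)\le6\rho+21d(\cN)$.
\end{lemma}

The main results now follow.

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
The outcome functions are local by construction. They are continuous and semialgebraic because projection onto a polyhedron is continuous and piecewise affine. Lemma~\ref{lem:impl} gives the equilibrium properties. By \eqref{eq:size} and \eqref{eq:dim}, $D=3N+2\sum_i(a_i+e_i)\le5N+6W_\Lambda(G)$.
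\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
(a) Take $L_0\ge4/\eps$. Some link has fewer than two users with probability at most $L(N+1)2^{-N}$. For large $L_0$, this and the exceptional probabilities of Lemmas~\ref{lem:rent} and~\ref{lem:buy} sum to at most $2^{-L/4}$. Fix $A$ outside these events, and a tame distributed mechanism that fully implements its test instance. By Lemma~\ref{lem:lin}, some $d$ with $d(\cN)\le2D$ supports $A$. Since $\ell\ge\eps L/2$,
\[
W_L\le\frac2\eps W_\ell\le\frac2\eps\Big(\frac{6\cdot2^{13}}\eps+21\Big)\,2D.
\]

(b) Let $L'=\lfloor\min\{L,N\}/L_0\rfloor$. If $L'\ge L_0$, apply (a) with $L'$ links, and note that $W_L\le2L_0W_{L'}$ by \eqref{eq:scale}. Otherwise $W_L\le L_0(L_0+1)N$, and Lemma~\ref{lem:lin} gives $D\ge N$ for the test instance with one link. Decreasing $\gamma$ covers both cases.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor}]
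The inequalities follow from the two theorems and \eqref{eq:scale}. In the four families, the radius at which a ball first holds $n\ge2$ agents is of order $n$, $n^{1/k}$, $\log n$ and $1$, respectively, uniformly in its center. Lemma~\ref{lem:W}(b) then gives the table.
\end{IEEEproof}

\section{The Longest Individual Message}\label{sec:peak}

When $L\le N$, the tree mechanism asks some agents for order $L$ numbers. Cycles cannot reduce the order of the worst-case total, but they can distribute it more evenly.

\begin{theorem}[Square-root law]\label{thm:peak}
Let $2\le L\le N$.
\begin{enumerate}
\item[(a)] For every connected $G$ of maximum degree $\Delta$, there is a UTP instance with at most $L$ links for which every tame, fully implementing distributed mechanism has
\[
\max_iD_i\ge\frac{\gamma'}{\Delta}\sqrt{L/\log L}.
\]
Here $\gamma'>0$ is absolute.
\item[(b)] On the square grid, every UTP instance with at most $L$ links is fully implemented by a tame distributed mechanism with $\max_iD_i=O(\sqrt L)$. This order is optimal in the worst case.
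\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) For bounded $L$, use $D_i\ge1$ from Lemma~\ref{lem:lin}. Otherwise replace $L$ by $\lfloor L/16\rfloor$, so that $L$ is large and $N\ge16L$. Let $\delta$ be the largest integer with $2\Delta^2\delta^2\log_2(4L)\le L/8$. If $\delta=0$, the bound $D_i\ge1$ again suffices.

If a vector with all $d_i\le\delta$ supports $A$, so does $(\delta,\dots,\delta)$: add variables, together with equations that set them to zero. The resulting systems have at most $N\delta$ equations, each on a prescribed set of at most $2\Delta^2\delta$ variables. Apply Lemma~\ref{lem:count} with $f=L$, with $K$ the set of all variables, and with $S'$ the set of all $\theta_i$. The number of supported zero-one matrices is at most
\[
3^{L^2}(4L)^{2\Delta^2\delta^2N}\le2^{LN/4}.
\]
There are at least $2^{(L-1)N-1}$ routings, so one of them is not supported. By Lemma~\ref{lem:lin}, its test instance forces $D_i\ge\delta$ for some $i$.

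(b) Put $s=\lceil\sqrt L\rceil$. Split the links into $s$ batches of at most $s$ links. Split the columns of the grid into consecutive strips of width at least $s$ and less than $2s$. A \emph{segment} is the part of a row inside a strip. Each agent holds a copy of the rates of her segment. It must agree with her own rate and with the copies of her neighbors in the segment.

For $t\le s$, row $t$ and the $t$-th columns of all strips form a tree. Each segment has exactly one agent in these columns, and she computes the load of that segment on batch $t$. These loads are added up along the tree, whose root checks the capacities of the batch. An agent lies on at most two trees, so $a_i\le4s$. Letting $u_i$ list the variables of $B(i,1)$ gives $e_i\le5(1+4s)$. Lemma~\ref{lem:impl} and \eqref{eq:dim} give the mechanism. Optimality follows from Corollary~\ref{cor} and Theorem~\ref{thm:lower}(b), since $\max_iD_i\ge D/N$.
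\end{IEEEproof}

\section{Discussion and Conclusion}\label{sec:end}

For tame mechanisms and worst-case routing, the total message dimension on any connected graph is of order $W_L(G)$. For $2\le L\le N$, the order $NL$ of \cite{HA} is thus optimal on paths and cycles, while on expanders the correct cost per agent is logarithmic in $L$.

This cost comes from locality and not from incentives. The proof that $(D_i+1)$ supports $A$ uses the game only through one definable local condition per agent. The bound therefore also holds, with $D+N$ in place of $D$, for obedient agents who verify efficiency by such conditions.

The results have several limitations. The constant $\gamma$ produced by the proof is extremely small, so the converse is a statement about growth rates. The random routing is dense, and particular routings can be much cheaper. As in \cite{HA}, feasibility is guaranteed only at equilibrium. We make no claim about mixed equilibria or the convergence of learning. We leave open the optimal dimension for each individual routing on graphs with cycles, and whether the logarithm in Theorem~\ref{thm:peak}(a) can be removed.

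\section*{Appendix}

\subsection{Proof of Lemma \ref{lem:impl}}

Consider maximizing $\sum_iv_i(y_i)$ subject to $y\ge0$ and $u_i\in Q_i$ for all $i$. A maximizer exists because $\cX$ is compact. The objective is concave and the constraints are polyhedral, so the KKT conditions are necessary and sufficient. They require multipliers $\lambda$ such that, for every $i$,
\begin{equation}\label{eq:kkt}
u_i=\Pi_i(\lambda_i+u_i),\qquad g_i=0,\qquad y_i\in\arg\max_{y\ge0}\{v_i(y)-p_iy\}.
\end{equation}
The first condition says that $u_i\in Q_i$ and that $\lambda_i$ is normal to $Q_i$ at $u_i$.

In \eqref{eq:tax}, the demand $y_i$ occurs only in the first term. Every other component of $m_i$ occurs in exactly one square, whose target agent $i$ cannot affect. So $m$ is an NE exactly when all squares vanish and each $y_i$ maximizes $v_i(y)-\tilde p_iy$. Vanishing of the proxy squares removes all tildes. The remaining conditions are \eqref{eq:kkt} and $b_i=p_iy_i$. Hence equilibria exist, and all are efficient.

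At an NE, $\sum_i\hat t_i=\sum_ip_iy_i-\sum_jb_j=0$. If $y_j>0$ then $p_j=v_j'(y_j)\ge0$, so every $b_j$ is nonnegative. Agent $i$ therefore obtains at least $v_i(y_i)-p_iy_i\ge v_i(0)$.

\subsection{Proof of Lemma \ref{lem:W}}

(a) Take a subtree $T^0$ of $G$ that contains $C$ and has at most $\tau(C)$ edges. Attach every other agent to a neighbor closer to $T^0$, and choose a root in $T^0$. The agents of $T^0$ contribute at most $L(\tau(C)+1)$ to \eqref{eq:W}. The others contribute at most $\sum_{i\notin T^0}|T_i|=\sum_j\dist(j,T^0)$.

(b) For the first claim, let $C$ be a maximal set with pairwise distances greater than $2s$. Then $|C|\le N/L$, and every agent is within $2s$ of $C$. Since $G$ is connected, $\tau(C)\le(4s+1)(|C|-1)$. Now apply (a).

For the second claim, number the agents modulo $N$ in depth-first preorder of an optimal tree. Each $T_j$ is an interval. For $1\le t<L$, it separates $i$ from $i+t$ for at most $2\min\{|T_j|,t\}$ values of $i$. Hence $\sum_i\dist(i,i+t)\le2W_L$. For each $i$, at least $L/2$ values of $t$ have $\dist(i,i+t)\ge s+1$. Summing over $t$ gives $N(s+1)L/2\le2LW_L$.

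\subsection{Proof of Lemma \ref{lem:lin}}

We use the following standard properties of o-minimal structures \cite{vdD,DM}.
\begin{itemize}
\item Sets and functions given by first-order formulas in definable data are definable.
\item A definable set is a finite disjoint union of definable $C^2$ submanifolds, called cells. Near each of its points, a cell is the zero set of a definable $C^2$ map. The cells can be chosen so that a given definable map is $C^1$ and has constant rank on each.
\item The image of a cell under a definable map of constant rank $k$ has dimension $k$. A definable subset of $\R^q$ has interior if its dimension is $q$, and is nowhere dense otherwise. For nonempty definable $X$, $\dim(\overline X\setminus X)<\dim X$.
\item For a definable family of functions on an interval there is an integer $M$ with the following property. Each member is $C^1$ and monotone on each of at most $M$ open intervals, which cover all but finitely many points.
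\end{itemize}

\emph{Step 1: test valuations.} For $\theta\in\R_{++}^N$, let $v_i(x)=4\theta_ix/(1+x)$, so that $v_i'(1)=\theta_i$. At $x=\mathbf1$ all links are full. Thus $\mathbf1$ is efficient exactly when $\theta$ lies in the cone $\{A^\top\lambda:\lambda\ge0\}$.

Let $Z_i$ be the set of pairs $(m,\theta)$ such that $\theta_i>0$, the messages of $B(i,1)$ lie in their message sets, $\hat x_i(m)=1$, and $m_i$ is a best response for $\theta_i$. This set is definable and constrains only the variables of $B(i,1)$. Let $\pi(m,\theta)=\theta$. By full implementation, $\pi(\bigcap_iZ_i)$ is the set of strictly positive points of the cone. It lies in the row space $\mathcal C$ of $A$ and has interior there. Put $q=\dim\mathcal C$.

Suppose that $D_i=0$. Then agent $i$ has only one message, so an NE for $\theta=A^\top\mathbf1$ remains an NE as $\theta_i\to\infty$. The cone is closed, so it contains the $i$-th unit vector. Some link is then used by $i$ alone, which is excluded. Hence $D_i\ge1$.

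\emph{Step 2: a smooth piece.} Decompose each $Z_i$ into cells in the variables that it constrains. There are finitely many combinations of cells. So we can choose one cell $Y_i$ for each agent such that $Y=\bigcap_iY_i$ still projects onto a set with interior in $\mathcal C$.

Decompose $Y$ into cells on which $\pi$ has constant rank. Choose an open ball $O$ of $\mathcal C$, inside $\pi(Y)$, that avoids the images of the cells of rank less than $q$. Among the cells meeting $\pi^{-1}(O)$, take one, $X$, of largest dimension $k$. The closures of the other such cells meet $X$ in dimension less than $k$. Hence there is a point $z\in X\cap\pi^{-1}(O)$ near which $Y=X$.

The map $\pi$ has rank $q$ on $X$. Choose $k-q$ coordinates that, together with $\pi$, form a chart of $X$ at $z$. Let $Y'$ be the subset of $Y$ on which these coordinates are frozen at their values in $z$. Let $u$ denote $q$ of the variables $\theta_i$ that are coordinates on $\mathcal C$, and let $w$ denote all other variables. In a small compact box $U\times V$ around $z$, the set $Y'$ is the graph of a definable $C^1$ map $\psi:U\to\operatorname{int}V$. The projection $\pi$ maps each tangent space of this graph isomorphically onto $\mathcal C$.

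Near $z$, write $Y_i=\{h_i=0\}$, where $h_i$ is a definable $C^2$ map of the variables of $B(i,1)$. Let $\Phi$ be $\sum_i\|h_i\|^2$ plus the squared deviations of the frozen coordinates. If the box is small enough, the zero set of $\Phi\ge0$ in it is the graph of $\psi$. A second partial derivative of $\Phi$ vanishes whenever its two variables belong to agents at distance greater than $2$.

\emph{Step 3: perturbation.} For a vector $a$, let $\psi_a(u)$ be the lexicographically first minimizer of $\Phi(u,w)-a\cdot w$ over $w\in V$. This is a definable family. Comparison with $\psi(u)$ gives $\Phi(u,\psi_a(u))\le\|a\|\operatorname{diam}V$. By compactness, $\psi_a\to\psi$ uniformly as $a\to0$. For small $a$ the minimizer is therefore interior, and
\begin{equation}\label{eq:foc}
\nabla_w\Phi(u,\psi_a(u))=a.
\end{equation}

On each axis-parallel segment of $U$, each component of $\psi_a-\psi$ has at most $M$ monotone $C^1$ pieces, with $M$ independent of $a$ and of the segment. The absolute value of its derivative thus has integral at most $2M\sup\|\psi_a-\psi\|$ along the segment. By Fubini's theorem, the Jacobians satisfy $\psi_a'\to\psi'$ in $L^1(U)$.

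Apply Sard's theorem to the $C^1$ map $(u,w)\mapsto(u,\nabla_w\Phi)$, which acts between spaces of equal dimension. For almost every small $a$, the matrix $\Phi_{ww}$ is invertible at $(u,\psi_a(u))$ for almost every $u$. Take a sequence of such vectors $a_\nu\to0$, and pass to a subsequence along which $\psi_{a_\nu}'\to\psi'$ almost everywhere. Fix an interior point $u$ at which this convergence holds and at which, for every $\nu$, the map $\psi_{a_\nu}$ is differentiable and $\Phi_{ww}$ is invertible.

Differentiating \eqref{eq:foc} shows that the graph of $\psi_{a_\nu}'(u)$ equals
\[
E_\nu=\{(\dot u,\dot w):\Phi_{wu}\dot u+\Phi_{ww}\dot w=0\},
\]
with the derivatives taken at $(u,\psi_{a_\nu}(u))$. There is one equation for each coordinate of $w$. Let the owner of that coordinate host it. By the last sentence of Step 2, $E_\nu$ is $d$-local. These subspaces converge to a tangent space of the graph of $\psi$, as required.

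\subsection{Proof of Lemma \ref{lem:cut}}

Let $E$ be a $d$-local subspace sufficiently far along the supporting sequence. Rank is lower semicontinuous. So the restriction of $E$ to the variables outside $F$ is injective, and its restriction to the variables of $F$ has rank at least $\rank A_F$.

Suppose that $y\in E$ vanishes on $\partial F$. Let $y'$ equal $y$ on $F$ and zero elsewhere. If $i\in F$, then $B(i,2)\setminus F\subseteq\partial F$, so $y'=y$ on $B(i,2)$. If $i\notin F$, then $B(i,2)\cap F\subseteq\partial F$, so $y'=0$ on $B(i,2)$. Thus $y'\in E$, and injectivity gives $y'=0$. The values on $\partial F$ therefore determine those on $F$, which proves the bound.

\subsection{Proof of Lemma \ref{lem:count}}

We use two forms of B\'ezout's theorem.

First, an irreducible complex affine variety $X$ contains at most $2^{\dim X}\deg X$ zero-one points. To see this, take a coordinate $x$ that is nonconstant on $X$ and intersect with $x(x-1)=0$. The dimension drops and the total degree at most doubles, so induction applies.

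Second, consider a square polynomial system whose variables form groups of sizes $n_g$, and in which equation $e$ has degree at most $\delta_{eg}$ in group $g$. Its number of isolated complex solutions is at most the coefficient of $\prod_g\zeta_g^{n_g}$ in $\prod_e\sum_g\delta_{eg}\zeta_g$ \cite{MS}.

Given an admissible $Y$, choose a maximal independent subfamily $(h_a)_{a\in I}$. Extend it to a basis of all linear forms by adding $|K|-|I|\le f$ forms. Then $Y$ is the unique solution of
\begin{equation}\label{eq:system}
h_a(Y^l)=b_a^l\qquad(l=1,\dots,L),
\end{equation}
where $a$ ranges over the basis, $Y^l$ is row $l$, and $b_a^l=0$ for $a\in I$.

Fix $I$, and let the data of \eqref{eq:system} vary over $\mathbb C$. The parameter group $\xi_a$ consists of the allowed coefficients of $h_a$. For an added form it consists of all its coefficients and its right-hand sides. Where the forms are independent, $Y_{S'}$ is a rational function of $\xi$. Let $X_I$ be the Zariski closure of its image. It is irreducible, of some dimension $P$.

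At a generic point the Jacobian has rank $P$. Keep $P$ parameters with independent Jacobian columns and freeze the rest. Say that $P_a$ parameters remain in group $a$, so that $P_a\le|J_a|$ for $a\in I$. The restricted map still has dense image in $X_I$, and its generic fibers are finite and nonempty. A generic affine subspace of codimension $P$ meets $X_I$ in $\deg X_I$ points with such fibers.

Each of these points yields an isolated solution of the square system formed by \eqref{eq:system} and the $P$ affine equations on $Y_{S'}$. The unknowns are the $L|K|$ entries of $Y$, taken as one group, and the remaining parameters. So $\deg X_I$ is at most the coefficient of $\eta^{L|K|}\prod_a\zeta_a^{P_a}$ in $\eta^P\prod_a(\eta+\zeta_a)^L$, which is $\prod_a\binom L{P_a}$. The number of zero-one points of $X_I$ is therefore at most
\[
\prod_a2^{P_a}\binom L{P_a}\le3^{Lf}\prod_{a\in I}\big(\beta(|J_a|)-1\big).
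\]
Here each added form contributes at most $3^L$. The closure in the lemma lies in the finite union of the closed sets $X_I$. Summing over $I$ gives the count.

Finally, for $1\le P\le L$ we have $2^P\binom LP\le(2L)^P$ and
\[
2^P\binom LP\le(2eL/P)^P\le2^{3\sqrt{PL}}.
\]
The last step uses $\log_2(2ey^2)\le3y$ for $y\ge1$. Both bounds on $\beta$ follow.

\subsection{Proof of Lemma \ref{lem:dec}}

\emph{Step 1: the outer set.} Define $\mu(X)=d(X)/r+|X\cap S|$, so that $\mu(Z)\le2|S|$. By double counting,
\[
\sum_{i\in S}d(B(i,r/4))\le\eps L\,d(Z)\le\eps^2rL|S|.
\]
Let $S'$ consist of those $i\in S$ with $d(B(i,r/4))\le\eps rL$. Then $|S'|\ge|S|/2$, and $\mu(B(i,r/4))\le2\eps L$ for $i\in S'$.

Put $\sigma=r/8$. By \eqref{eq:shell}, some integer $0\le t<\sigma$ has
\[
d(\partial B(S',t))\le4d(Z)/\sigma\le32\eps|S|.
\]
Let $F_0$ be the complement of $B(S',t)$. Then $\partial F_0\subseteq Z$ and \eqref{eq:outer} holds. For $j\notin F_0$, the ball $B(j,\sigma)$ lies in $B(i,r/4)$ for some $i\in S'$. So it lies in $Z$ and has $\mu$-mass at most $2\eps L$.

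\emph{Step 2: a cover by good balls.} For $j\notin F_0$, let $s_j$ be the smallest $s\in\{\sigma,\sigma/8,\sigma/64,\dots\}$ such that
\begin{equation}\label{eq:good}
s\ge16\qquad\text{and}\qquad\mu(B(j,s))\le2\eps L(s/\sigma)^3.
\end{equation}
It exists because $s=\sigma$ qualifies. Call $j$ \emph{thin} if $s_j<128$ and \emph{thick} otherwise. A thin agent has $d(B(j,2))\le2\eps Lr(128/\sigma)^3=2^{31}\eps L/r^2$. Therefore
\begin{equation}\label{eq:thin}
\sum_{j\text{ thin}}d_j\sqrt{d(B(j,2))}\le2^{16}\sqrt{\eps L}\,d(Z)/r\le2^{16}\sqrt{\eps L}\,|S|.
\end{equation}
For a thick agent, minimality of $s_j$ gives
\begin{equation}\label{eq:thick}
\mu(B(j,s_j/8))>2^{-8}\eps L(s_j/\sigma)^3.
\end{equation}

Scan the thick agents in order of decreasing $s_j$. Select $j$ if $B(j,s_j/8)$ is disjoint from the corresponding balls of the agents already selected. Every thick agent then lies in $B(j,s_j/4)$ for some selected $j$.

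For each selected $j$, use \eqref{eq:shell} to choose an integer $t\in[s_j/4,s_j/2)$ such that $F=B(j,t)$ has $d(\partial F)\le16\,d(B(j,s_j))/s_j$. Its boundary lies in $B(j,s_j)\subseteq Z$. By \eqref{eq:good},
\[
\kappa(F)\le\frac{16r}{s_j}\,\mu(B(j,s_j))\le2^8\eps L(s_j/\sigma)^2.
\]
Together with \eqref{eq:thick}, this gives $\kappa(F)^{3/2}\le2^{20}\sqrt{\eps L}\,\mu(B(j,s_j/8))$. Call these sets $F_1,\dots,F_h$. The selected small balls are disjoint subsets of $Z$, so
\begin{equation}\label{eq:balls}
\sum_{a=1}^h\kappa(F_a)^{3/2}\le2^{21}\sqrt{\eps L}\,|S|.
\end{equation}

\emph{Step 3: uncrossing.} For any two sets,
\[
\partial(F\setminus F')\cup\partial(F'\setminus F)\subseteq\partial F\cup\partial F',\qquad
\partial(F\setminus F')\cap\partial(F'\setminus F)\subseteq\partial F\cap\partial F'.
\]
The first inclusion is immediate. For the second, a ball that meets both $F\setminus F'$ and $F'\setminus F$ is split by both $F$ and $F'$. Hence
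\[
\kappa(F\setminus F')+\kappa(F'\setminus F)\le\kappa(F)+\kappa(F').
\]
Whenever two of $F_0,\dots,F_h$ intersect, we can therefore delete the intersection from one of them without increasing its value of $\kappa$. This preserves the union and keeps all boundaries in $Z$. The total size decreases, so the process ends with disjoint sets.

Let $R$ be the set of uncovered agents. They are all thin, so $B(R,2)\subseteq Z$, and \eqref{eq:thin} and \eqref{eq:balls} give \eqref{eq:inner}. With fixed tie-breaking rules, every choice above used only the values of $d$ on $Z$.

\subsection{Proof of Lemma \ref{lem:rent}}

A subspace of dimension $j$ contains at most $2^j$ zero-one vectors. Exposing the rows, or the columns, of the random routing one at a time gives two facts.
\begin{enumerate}
\item[(R1)] A fixed set of at least $2L$ columns has rank $L$, except with probability at most $2^{-L}$.
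\item[(R2)] A fixed set of at most $L/2$ columns is independent, except with probability at most $2\cdot2^{-L/2}$.
\end{enumerate}

The radii satisfy $1\le r_i<\ell$ and $|r_i-r_j|\le\dist(i,j)$. Let $S_k=\{i:2^k\le r_i<2^{k+1}\}$. At most $1+\log_2L$ of these sets are nonempty. Call $k$ \emph{large} if $|S_k|\ge L/\eps$.

Fix $k$ with $r=2^k\ge128$ and $S=S_k\neq\emptyset$. Then $r\le L$, and
\begin{equation}\label{eq:zone}
Z=B(S,r/4)\subseteq S_{k-1}\cup S_k\cup S_{k+1}.
\end{equation}
A ball of radius $r/4$ that contains some $i\in S$ lies in $B(i,r/2)$, which has fewer than $\ell\le\eps L$ agents. We show that in each of two cases, except with probability at most $3\cdot2^{-L/2}$, every $d$ supporting $A$ satisfies
\begin{equation}\label{eq:onescale}
d(Z)\ge\eps r|S|/96.
\end{equation}

\emph{Case 1: $k$ is large.} A vector of positive integers is determined by its set of partial sums. So there are at most $2^{\eps L|S|}$ vectors $(d_j)_{j\in Z}$ with $d(Z)\le\eps r|S|$. Fix one and apply Lemma~\ref{lem:dec}. Let $K$ consist of the variables of the agents in $B(R,2)\cup\bigcup_{a\ge0}\partial F_a$, together with $\theta_i$ for $i\in S'$. Let $K_a$ consist of the variables of $\partial F_a$, together with $\theta_i$ for $i\in F_a\cap S'$. Thus $|K_a|\le\kappa(F_a)$.

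Suppose that some extension $d$ of the fixed vector supports $A$. Let $E$ be a member of the supporting sequence, so that $\dim E\le L$. If a variable of agent $j$ is not in $K$, then $B(j,2)$ lies inside a single $F_a$, and the variable occurs only in equations hosted there. If a variable in $K$ occurs in an equation hosted in $F_a$, then it belongs to $K_a$. Indeed, either its owner $j$ is in $\partial F_a$, or $B(j,2)\subseteq F_a$ and the variable is $\theta_j$ with $j\in S'$.

We can therefore eliminate the variables outside $K$ separately in each $F_a$. The projection of $E$ onto $\R^K$ is then defined by
\begin{itemize}
\item at most $|K_a|$ equations on $K_a$, for each $a\ge0$, and
\item at most $d_j$ equations on the variables of $B(j,2)$, for each $j\in R$.
\end{itemize}
Discard the equations on $K_0$. By \eqref{eq:outer}, the remaining system has a solution space of dimension at most $f=L+\kappa(F_0)\le33\eps|S|$. After padding with zero equations, its list of supports depends only on the fixed vector.

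Every row of $A$ is a limit of the $\theta$-parts of vectors in the supporting sequence. Hence $A_{S'}$ belongs to the closure considered in Lemma~\ref{lem:count}, where $i\in S'$ is identified with $\theta_i$. By that lemma and \eqref{eq:inner}, the number of possible values of $A_{S'}$ is at most
\[
2^{2Lf}\cdot2^{4\sqrt L\cdot2^{22}\sqrt{\eps L}|S|}\le2^{(66\eps+1/64)L|S|}.
\]
Each value has probability at most $2^{-(L-1)|S'|}\le2^{-L|S|/4}$. Sum over the fixed vectors. The probability that some supporting $d$ has $d(Z)\le\eps r|S|$ is at most
\[
2^{(67\eps+1/64-1/4)L|S|}\le2^{-L}.
\]

\emph{Case 2: none of $k-1,k,k+1$ is large.} By \eqref{eq:zone}, at least $N-3L/\eps\ge2L$ agents lie outside $Z$. Outside the exceptional events of (R1) and (R2), their columns have rank $L$, and $\rank A_S\ge\min\{|S|,\lfloor L/2\rfloor\}\ge\eps|S|/3$. Apply Lemma~\ref{lem:cut} to $B(S,t)$ for $0\le t<r/8$. Summing and using \eqref{eq:shell} gives $4d(Z)\ge(r/8)\eps|S|/3$, which is \eqref{eq:onescale}.

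\emph{Summation.} Call $k$ \emph{settled} if $2^k<128$ or if one of the two cases applies. By \eqref{eq:zone}, each agent lies in $Z$ for at most three values of $k$. Outside the exceptional events,
\[
\sum_{k\text{ settled}}2^k|S_k|\le128N+288\,d(\cN)/\eps.
\]
Any other $k$ with $S_k\ne\emptyset$ is not large but is adjacent to a large $k'$, and then $2^k|S_k|\le2\cdot2^{k'}|S_{k'}|$. Each large $k'$ is settled and is charged in this way at most twice. Since $N\le d(\cN)$,
\[
\rho\le2\sum_k2^k|S_k|\le10\big(128N+288\,d(\cN)/\eps\big)\le2^{13}d(\cN)/\eps.
\]

\subsection{Proof of Lemma \ref{lem:buy}}

Scan the agents in order of increasing $r_i$. Make $i$ a \emph{center} if all earlier centers are at distance greater than $2r_i$ from her. Let $C$ be the set of centers. The balls $B(c,r_c)$, $c\in C$, are disjoint. Every agent $i$ is within $2r_i$ of a center $c$ with $r_c\le r_i$.

We claim that $r_i\ge r_c/2$ whenever $c\in C$ and $i\in B(c,r_c)$. Otherwise the center associated with $i$ precedes $c$ and is within $r_c+2r_i<2r_c$ of $c$, which is impossible. Consequently
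\begin{equation}\label{eq:centers}
\ell|C|\le N,\qquad \ell\sum_{c\in C}r_c\le2\rho,\qquad\sum_i\dist(i,C)\le2\rho.
\end{equation}

For each integer $t\ge0$, join two centers if their distance is at most $2t+4$, and call the resulting components \emph{$t$-clusters}. Let $k_t$ be their number. Then $k_t-1$ is the number of edges longer than $2t+4$ in a minimum spanning tree of $C$. An edge of length $e$ is counted for at least $(e-4)/2$ values of $t$. Hence
\[
\tau(C)\le4|C|+2\sum_{t\ge0}(k_t-1).
\]

For fixed $t$, the sets $B(\Gamma,t+2)$ of distinct $t$-clusters $\Gamma$ are disjoint. On each of them, the distance to $\Gamma$ equals the distance to $C$. By \eqref{eq:shell}, an agent therefore lies in $\partial B(\Gamma,t)$ for at most four pairs $(t,\Gamma)$.

Call a pair \emph{balanced} if both $B(\Gamma,t)$ and its complement have at least $\ell$ agents. Let $n$ be the number of balanced pairs. It is finite and does not depend on $A$. If $\Gamma$ contains a center with $r_c\le t$, then $|B(\Gamma,t)|\ge\ell$. If two or more $t$-clusters contain such a center, all of these clusters give balanced pairs. The number of other $t$-clusters is at most $|\{c:r_c>t\}|$. It follows that $\sum_t(k_t-1)\le n+\sum_cr_c$. By \eqref{eq:centers},
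\begin{equation}\label{eq:mst}
\ell\,\tau(C)\le4N+2\ell n+4\rho.
\end{equation}

Consider a balanced pair. Its larger side has at least $N/2\ge2L$ agents. By (R1) and (R2), except with probability at most $3\cdot2^{-L/2}$, that side has rank $L$ and the other side has rank at least $\ell$. Both sides have the same boundary, so Lemma~\ref{lem:cut} then gives $d(\partial B(\Gamma,t))\ge\ell$ for every supporting $d$.

By Markov's inequality, this holds for at least half of the balanced pairs, except with probability at most $6\cdot2^{-L/2}$. In that event $\ell n/2\le4d(\cN)$. Lemma~\ref{lem:W}(a), \eqref{eq:centers} and \eqref{eq:mst} now give
\[
W_\ell(G)\le2\rho+\ell\,\tau(C)+\ell\le6\rho+5N+16d(\cN)\le6\rho+21d(\cN).
\]

\end{document}
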